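# An Exact Pricing Condition for a Unique Equilibrium in Multi-Slot Energy Consumption Control

Claude

*Autonomous unpublished manuscript*

**Abstract—This paper determines which real-time tariffs guarantee a unique equilibrium among $N\ge2$ consumers who schedule their loads over $K$ time slots. Each price is a twice continuously differentiable function of the total load in its slot. For a given tariff, given consumption limits, and a given curvature bound, we obtain a condition that is necessary and sufficient for uniqueness under all convex constraints and all curtailment costs that exceed the bound. For nonnegative loads and a common convex, strictly increasing price $p$, the equilibrium is unique for all convex costs and constraints if and only if $(M-1)Lp''(L)\le 2(M+1)p'(L)$ at every load $L$, where $M=\min\{N,K\}$. With more consumers than slots, this goes beyond the known monotonicity threshold. For smooth data and a positive curvature margin, we also give a distributed algorithm that converges from every feasible starting point under the exact condition. The results are applied to heating ventilation air conditioning (HVAC) systems.**

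**Index Terms—Demand response, energy control, Nash equilibrium, nonmonotone game, real-time pricing, smart grid.**

## I. INTRODUCTION

A price that rises with the total load encourages consumers to avoid the peak hours. It also makes each bill depend on the decisions of all other consumers, and the energy provider can predict the resulting load only if their game has a single equilibrium. Ma, Hu, and Spanos [1] studied one time slot with an affine price of slope $\lambda$. Their main theorem gives uniqueness under the condition

$$(N-1)|\lambda|-2\lambda\le V_i'', \tag{1}$$

where $V_i$ is the curtailment cost of consumer $i$. They left two questions open: to find a necessary pricing condition, and to treat load shifting across slots. We answer both.

Related questions have been studied for oligopolies and congestion games. One slot is a Cournot market, where determinant tests for uniqueness are classical [3], [4]. Affine prices give a potential game for any number of slots [5]. With nonlinear prices and several slots, uniqueness can fail [12]. It holds for convex increasing prices when there are no curtailment costs and the constraints have a special form, such as an energy budget with power limits [7] or, more generally, a polymatroid [11].

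For general convex constraints, the standard tool is Rosen's monotonicity test [2], applied in [6]–[8]. The closest result to ours is due to Harks [9]. Among nondecreasing prices with $Lp(L)$ convex, he showed that monotonicity for $N$ players is characterized by

$$Lp''(L)\le \frac{2(N+1)}{N-1}\,p'(L). \tag{2}$$

Together with a strictness requirement, (2) also characterizes uniqueness for price classes closed under positive affine maps, when the number of resources is unrestricted. Hajiaghayi and Mahdavi [10] used the same cutoff to classify the complexity of network Cournot games. For a large population, (2) admits power prices only up to degree three.

In demand response, however, the horizon is fixed and usually much smaller than the population. We give an exact condition for every tariff, every horizon, and every common curvature bound on the costs. For convex increasing prices, we show that the number $N$ in (2) can be replaced by $\min\{N,K\}$, and that this is best possible. Thus two slots admit degree seven and five slots admit degree four, however many consumers take part. To our knowledge, neither the exact multi-slot condition nor this dependence on the horizon has appeared before.

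Section II collects two standard tools, and Section III sets up the game. The uniqueness conditions and the algorithm are stated in Section IV and applied to HVAC systems in Section V. Section VI evaluates the thresholds, and Section VII concludes. The proofs are in the appendices.

## II. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and $a\circ b$ for the entrywise product.

### A. Noncooperative Game

*Definition 1:* Let player $i\in\mathcal N=\{1,\dots,N\}$ have strategy set $X_i$ and cost $C_i$. A profile $\boldsymbol l$ is a Nash equilibrium if every $l_i$ minimizes $C_i(\cdot,\boldsymbol l_{-i})$ over $X_i$.

*Lemma 1 [2]:* An equilibrium exists if each $X_i$ is a nonempty compact convex subset of a Euclidean space and each $C_i$ is continuous in $\boldsymbol l$ and convex in $l_i$.

### B. Minimax Theorem

*Lemma 2 [14]:* Let $\Psi(\pi,w)$ be continuous on a product of two nonempty compact convex sets, concave in $\pi$, and convex in $w$. Then $\max_\pi\min_w\Psi=\min_w\max_\pi\Psi$.

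## III. PROBLEM FORMULATION

### A. System Model

There are $N\ge2$ consumers and $K\ge1$ slots. Consumer $i$ chooses a schedule $l_i=(l_i^1,\dots,l_i^K)$ from a nonempty closed convex set $X_i$ contained in the box

$$S_i=\prod_{k=1}^K[l_i^{k,\min},l_i^{k,\max}],\qquad l_i^{k,\min}<l_i^{k,\max}.$$

Let $S=\prod_iS_i$. The total load in slot $k$ is $L^k=\sum_il_i^k$. The price $p_k$ is a $C^2$ function on the range of $L^k$, and the cost to consumer $i$ is

$$C_i(\boldsymbol l)=V_i(l_i)+\sum_{k=1}^Kp_k(L^k)\,l_i^k.$$

Both $V_i$ and $X_i$ may couple the slots. They are private, so the provider needs a guarantee that depends only on a bound on the curvature of $V_i$.

*Definition 2:* For $\mu\in\mathbb R$, a cost $V_i$ is *$\mu$-admissible* if it is continuous on $S_i$ and $V_i-\frac\mu2\|\cdot\|^2$ is strictly convex there.

### B. Energy Consumption Game

The marginal bill of consumer $i$ in slot $k$ is $F_i^k(\boldsymbol l)=p_k(L^k)+p_k'(L^k)l_i^k$. At each $\boldsymbol l\in S$, define

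$$d^k=\mu+p_k'(L^k),\qquad g_i^k=p_k'(L^k)+p_k''(L^k)\,l_i^k,\qquad c^k=2d^k+\sum_ig_i^k, \tag{3}$$

and regard $d$, $g_i$, and $c$ as vectors in $\mathbb R^K$. For a direction $\boldsymbol v$ with slot totals $s^k=\sum_iv_i^k$, differentiation gives

$$\mu v_i^k+(DF(\boldsymbol l)\boldsymbol v)_i^k=d^kv_i^k+g_i^ks^k. \tag{4}$$

## IV. MAIN RESULTS

We begin with the exact pricing condition. No sign is assumed for $\mu$, $p_k'$, or $p_k''$.

*Theorem 1:* Fix the boxes, the prices, and $\mu$. The game has exactly one Nash equilibrium for all $\mu$-admissible costs and all nonempty closed convex sets $X_i\subseteq S_i$ if and only if, at every $\boldsymbol l\in S$,

$$c^k\ge0\ \text{ for all }k,\qquad \sum_{i=1}^N\|g_i\circ z\|\le\|c\circ z\|\ \text{ for all }z\in\mathbb R^K. \tag{5}$$

If (5) fails, two equilibria occur for some quadratic $\mu$-admissible costs and some, possibly degenerate, boxes $X_i\subseteq S_i$. If, in addition, $d^k+g_i^k\ge0$ on $S$ for all $i,k$, one can take $X_i=S_i$.

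*Proof:* See Appendix A. □

Taking $z$ to be the $k$th unit vector in (5) gives

$$d^k\ge\sum_i\max\{0,-g_i^k\}. \tag{6}$$

*Remark 1:* For $K=1$, (5) is equivalent to (6), which is the principal-minor test of [3], [4] in weak form. For an affine price, it reads $\mu\ge\max\{-\lambda,-(N+1)\lambda\}$. If $\lambda>0$ and $N\ge3$, this bound is strictly below the left side of (1), so Theorem 1 contains the theorem of [1]. In the other cases the two bounds coincide, and we recover (1) with strict inequality. Equality cannot be allowed in general: a constant price and constant costs satisfy (1) and make every profile an equilibrium.

For convex prices, the condition can be solved in closed form. We allow a bound $1/q$ on each consumer's share of the load; $q=1$ imposes no restriction.

*Theorem 2:* Let $\mu\ge0$, $\eta\ge0$, $\lambda>0$, let $q\in\{1,\dots,N\}$, and put $M=\min\{K,N/q\}$.

1) Suppose that, on $S$ and for all $i,k$,

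$$0\le l_i^k\le L^k/q,\qquad 0\le p_k'(L^k)\le\lambda,\qquad 0\le L^kp_k''(L^k)\le\eta\,p_k'(L^k). \tag{7}$$

Then (5) holds, and hence the equilibrium is unique for all $\mu$-admissible costs, provided that

$$\frac\lambda2\left[\sqrt{(\eta+qM)^2+(M-1)\eta^2}-(\eta+qM+2)\right]\le\mu. \tag{8}$$

2) Suppose that $N\ge qK$ or that $q$ divides $N$. Let all slots use one convex nondecreasing $C^2$ price $p$ on $[0,\bar L]$, with $p'(\bar L)=\lambda$ and $\bar Lp''(\bar L)=\eta\lambda$. If (8) fails, there are boxes on which $0\le l_i^k\le L^k/q$ and $L^k\le\bar L$, and quadratic $\mu$-admissible costs, for which the game has two equilibria.

*Proof:* See Appendix B. □

When $\mu=0$ and $q=1$, strict convexity of the costs can be dropped for strictly increasing prices. The next result therefore also covers congestion games, in which $V_i=0$.

*Theorem 3:* Let $M=\min\{N,K\}$, and let each $p_k$ be $C^2$, convex, and strictly increasing on $[0,\infty)$. If

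$$(M-1)\,Lp_k''(L)\le2(M+1)\,p_k'(L)\qquad\text{for all }k\text{ and }L\ge0, \tag{9}$$

then the game has exactly one equilibrium for all continuous convex costs on $\mathbb R_+^K$ and all nonempty compact convex sets $X_i\subset\mathbb R_+^K$. If all slots use the same price and (9) fails, some game with box constraints and strongly convex quadratic costs has two equilibria.

*Proof:* See Appendix C. □

*Remark 2:* For $K\ge N$, (9) is condition (2) of Harks. For $2\le K<N$, it covers games that fail Rosen's test for every choice of weights. Take $p(L)=L^n$, $V_i=0$, and $S_i=[0,1]^K$, with

$$\frac{3N+1}{N-1}<n\le\frac{3K+1}{K-1}.$$

If some positive weighting of $F$ were monotone, averaging over permutations of the consumers would make $F$ itself monotone. Now let consumer 1 carry the whole load $L>0$ of one slot, and use the direction $(-1,\frac2{N-1},\dots,\frac2{N-1})$ in that slot, as in [9]. The quadratic form of $DF$ equals $\frac{2(N+1)}{N-1}p'(L)-Lp''(L)<0$, a contradiction.

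We next show how the consumers can find the equilibrium without monotonicity. Let $\Phi_i(\boldsymbol l)=\nabla V_i(l_i)+F_i(\boldsymbol l)$. We add a vanishing Tikhonov term [13] to the projected gradient rule of [1]:

$$l_i(m+1)=\Pi_{X_i}\Big[l_i(m)-\alpha\Big(\Phi_i(\boldsymbol l(m))+\tau(m)\big(l_i(m)-l_i(0)\big)\Big)\Big]. \tag{10}$$

*Theorem 4:* Let (5) hold on $S$. For some $\varepsilon>0$, let each $V_i$ be differentiable with $V_i-\frac{\mu+\varepsilon}2\|\cdot\|^2$ convex. Let $\Lambda\ge\varepsilon$ and $\Gamma,D,B>0$ be such that, on $S$, the map $\Phi$ is $\Lambda$-Lipschitz, $DF$ is $\Gamma$-Lipschitz, $\operatorname{diam}S\le D$, and $c^k\le B$. Put

$$\Omega=N\Big(1+\frac B\varepsilon\Big),\qquad R=\min\Big\{D,\frac{\varepsilon}{2\Gamma\Omega}\Big\}.$$

Choose a step size $\alpha$ and integers $J$ and $m_0$ with

$$0<\alpha\le\frac{\varepsilon}{36\Lambda^2\Omega},\qquad J\ge\frac{8\Lambda D\sqrt\Omega}{\varepsilon R},\qquad m_0\ge\frac8{\alpha\varepsilon}\ln\frac{2D\sqrt\Omega}{R},$$

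and set $\tau(m)=2\Lambda\max\{0,1-\lfloor m/m_0\rfloor/J\}$. Then, from every feasible $\boldsymbol l(0)$, the iterates of (10) approach the equilibrium $\boldsymbol l^*$ at the rate

$$\|\boldsymbol l(m)-\boldsymbol l^*\|\le\sqrt\Omega\,R\,e^{-\alpha\varepsilon(m-Jm_0)/8},\qquad m\ge Jm_0.$$

*Proof:* See Appendix D. □

*Remark 3:* The proof shows that (5) supplies Rosen-type weights that depend on the load profile. The consumers never need to compute these weights.

## V. ENERGY CONSUMPTION CONTROL FOR HVAC SYSTEMS OVER SEVERAL SLOTS

### A. Load Curtailment Cost

We use the thermal model of [1] and keep its dependence across slots:

$$T_i^k=(1-\beta)T_i^{k-1}+\beta T^{\mathrm{out},k}+\gamma l_i^k,\qquad V_i(l_i)=\theta\sum_k(T_i^k-\hat T_i^k)^2.$$

Here $T_i^0$ and the targets $\hat T_i^k$ are given, $0<\beta<1$, $\gamma\ne0$, and $\theta>0$. Let $E$ be the $K\times K$ lower shift matrix and $A=I-(1-\beta)E$. The Hessian of $V_i$ is $2\theta\gamma^2(AA^T)^{-1}$. We have $\|A\|<2-\beta$, since equality would require $Ex=-x$ for some $x\ne0$. Hence $V_i$ is $\mu$-admissible, with a positive margin $\varepsilon$, for

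$$\mu=\frac{2\theta\gamma^2}{(2-\beta)^2}. \tag{11}$$

Comfort bands on the temperatures are linear constraints and can be included in $X_i$.

### B. Real-Time Pricing

Suppose that the boxes are nonnegative and keep every total load below $\bar L$. Consider the tariff

$$p(L)=p_0+p_1(L/\bar L)^n,\qquad p_1>0,\quad n\in\{1,2,\dots\}.$$

Then (7) holds with $q=1$, $\eta=n-1$, and $\lambda=np_1/\bar L$. The equilibrium is unique whenever (8) holds with the value (11). In particular, if $(M-1)n\le3M+1$, the provider may choose $p_1$ as large as it wishes.

### C. Control Algorithm Implementation

In each round, the provider measures the $K$ planned total loads and broadcasts the $2K$ numbers $p(L^k)$ and $p'(L^k)$. Each consumer then evaluates (10) from this message and its own data. Under (8), all hypotheses of Theorem 4 hold, because the costs are quadratic and the price is a polynomial.

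## VI. NUMERICAL RESULTS

The values below are evaluations of our formulas, not simulations. For $\mu=0$ and $M>1$, condition (8) becomes

$$\eta\le\eta^*=\frac{2+2\sqrt{M(1+q(M-1))}}{M-1}.$$

Table I lists $\eta^*$ for $N=10^4$, the population used in [1]. Power prices are admissible up to degree $\eta^*+1$. By part 2) of Theorem 2, each threshold is sharp.

**TABLE I. Largest admissible value of $Lp''/p'$ (rounded down)**

| Share bound | $K=2$ | $K=3$ | $K=4$ | $K=5$ | $K=24$ | $K\ge N$ |
|---|---|---|---|---|---|---|
| none ($q=1$) | 6 | 4 | 3.33 | 3 | 2.17 | 2.00 |
| $1/10$ | 11.38 | 8.93 | 8.09 | 7.65 | 6.56 | 6.33 |
| $1/100$ | 30.42 | 25.55 | 23.79 | 22.88 | 20.52 | 20.12 |

The last entry of the first row is the threshold (2). Under a share bound $1/q$, the sufficient condition of [7, Assumption 2] gives $\eta<2\sqrt q$, which is the limit of $\eta^*$ as $M\to\infty$.

As an HVAC example, take $\theta=\gamma=1$, $\beta=0.1$, $q=1$, and a quartic tariff. For $K\le5$, every peak slope $\lambda$ is admissible. For $K=24$, uniqueness is guaranteed for $\lambda\le0.69$.

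## VII. CONCLUSION

We have found the exact pricing condition for a unique equilibrium in the multi-slot energy consumption game, uniformly over all convex constraints and all costs above a given curvature. For convex increasing prices, the admissible curvature is governed by the smaller of the population and the horizon. With smooth data and a positive margin, a distributed algorithm reaches the equilibrium even when the game is not monotone. Our analysis assumes a common curvature bound and prices that depend only on their own slot. We do not know whether (10) still converges globally when the Tikhonov term is removed.

## APPENDIX A
## PROOF OF THEOREM 1

For arbitrary coefficients $(d,g)$, define $c$ as in (3) and put

$$Q_i(d,g;\boldsymbol v)=\sum_kv_i^k\,(d^kv_i^k+g_i^ks^k).$$

Examining the signs of these forms player by player is the $P$-function approach to Cartesian variational inequalities [13]. The next lemma solves the sign problem for our game.

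*Lemma 3:* Let $d^k>0$ for all $k$.

1) If $Q_i(d,g;\boldsymbol v)\le0$ for all $i$, then $\|c\circ z\|\le\sum_i\|g_i\circ z\|$ for $z_k=s^k/\sqrt{d^k}$.

2) If some $z$ satisfies $\|c\circ z\|<\sum_i\|g_i\circ z\|$ and $g_i\circ z\ne0$ for all $i$, then some $\boldsymbol v$ has $Q_i(d,g;\boldsymbol v)<0$ for all $i$.

*Proof:* With $z_k=s^k/\sqrt{d^k}$ and $y_i^k=2\sqrt{d^k}\,v_i^k+g_i^kz_k$, we have

$$4Q_i=\|y_i\|^2-\|g_i\circ z\|^2,\qquad \sum_iy_i=c\circ z. \tag{12}$$

Part 1) follows from the triangle inequality. For part 2), set

$$y_i=\frac{\|g_i\circ z\|}{\sum_j\|g_j\circ z\|}\,c\circ z,\qquad v_i^k=\frac{y_i^k-g_i^kz_k}{2\sqrt{d^k}}.$$

Then $s^k=\sqrt{d^k}z_k$, so (12) applies, and $\|y_i\|<\|g_i\circ z\|$. □

*Lemma 4:* Let (5) hold on $S$. For $\boldsymbol l,\boldsymbol l'\in S$, let $(\bar d,\bar g,\bar c)$ be the average of $(d,g,c)$ along $\boldsymbol l(t)=\boldsymbol l+t(\boldsymbol l'-\boldsymbol l)$, $0\le t\le1$. Then the averaged coefficients satisfy (5).

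*Proof:* Clearly $\bar c^k\ge0$. Fix $\varepsilon>0$. Draw $t_1,\dots,t_K\in[0,1]$ independently, where $t_k$ has density proportional to $c^k(\boldsymbol l(t))+\varepsilon$. Let $\hat{\boldsymbol l}$ agree with $\boldsymbol l(t_k)$ in slot $k$. Since $S$ is a product over the slots, $\hat{\boldsymbol l}\in S$.

Put $r_i^k=g_i^k(\hat{\boldsymbol l})/(c^k(\hat{\boldsymbol l})+\varepsilon)$. By (5), $\sum_i\|r_i\circ z\|\le\|z\|$ for every $z$. The coefficients of slot $k$ depend only on the consumptions in that slot, so $\mathbb Er_i^k=\bar g_i^k/(\bar c^k+\varepsilon)$. Jensen's inequality gives $\sum_i\|(\mathbb Er_i)\circ z\|\le\|z\|$. Replace $z_k$ by $(\bar c^k+\varepsilon)z_k$ and let $\varepsilon\to0$. □

*Sufficiency:* The Hessian of $\frac\mu2\|l_i\|^2+\sum_kp_k(L^k)l_i^k$ in $l_i$ is diagonal, with entries $d^k+g_i^k$. These are nonnegative by (6). Thus $C_i$ is convex in $l_i$, and an equilibrium exists by Lemma 1.

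Let $\boldsymbol l$ and $\boldsymbol l'$ be equilibria, and put $\boldsymbol v=\boldsymbol l'-\boldsymbol l$ and $W_i=V_i-\frac\mu2\|\cdot\|^2$. Optimality of $l_i$ and convexity of $W_i$ give

$$W_i(x)-W_i(l_i)+\langle\mu l_i+F_i(\boldsymbol l),x-l_i\rangle\ge0,\qquad x\in X_i,$$

and likewise at $\boldsymbol l'$. Take $x=(l_i+l_i')/2$ in both inequalities and add them. Integrating (4) along the segment, we obtain

$$Q_i(\bar d,\bar g;\boldsymbol v)=\langle v_i,\mu v_i+F_i(\boldsymbol l')-F_i(\boldsymbol l)\rangle\le2\big[2W_i(x)-W_i(l_i)-W_i(l_i')\big]. \tag{13}$$

The right side is negative whenever $v_i\ne0$. Hence, for some $\varepsilon>0$, we have $Q_i(\bar d+\varepsilon,\bar g;\boldsymbol v)\le0$ for all $i$, where a scalar added to a vector is added to each entry. By (6), $\bar d^k+\varepsilon>0$. Lemmas 3 and 4 now give, for $z_k=s^k/\sqrt{\bar d^k+\varepsilon}$,

$$\|(\bar c+2\varepsilon)\circ z\|\le\sum_i\|\bar g_i\circ z\|\le\|\bar c\circ z\|.$$

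Since $\bar c\ge0$, this forces $z=0$ and so $s=0$. Then $\sum_k(\bar d^k+\varepsilon)(v_i^k)^2\le0$ for all $i$, and $\boldsymbol v=0$.

*Necessity:* First suppose that $d^k+g_i^k<0$ at some profile, which we may take in the interior of $S$. Fix every other coordinate by the constraints, and let $l_i^k$ vary in a short interval. Give every consumer the cost $\frac{\mu+\varepsilon}2\|\cdot\|^2$ with $\varepsilon>0$ small. Then $C_i$ is strictly concave on the interval. Add a linear term to $V_i$ that equalizes the two endpoint values. Both endpoints are equilibria.

Now suppose that $d^k+g_i^k\ge0$ on $S$ for all $i,k$, so that every $\mu$-admissible $V_i$ makes $C_i$ convex in $l_i$. By continuity, (5) fails at an interior profile $\boldsymbol l$. We claim that, after a small change of $\boldsymbol l$, some $\boldsymbol v$ satisfies

$$Q_i(d,g;\boldsymbol v)<0\qquad\text{for all }i. \tag{14}$$

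If some $d^k<0$, take $\boldsymbol v=(1,\dots,1,1-N)$ in slot $k$ and zero elsewhere.

Otherwise, choose $\varepsilon>0$ so small that (5) also fails for $d'=d+\varepsilon>0$ and $c'=c+2\varepsilon$. If some $c'^k<0$, then $\sum_i|g_i^k|\ge2d'^k-c'^k>|c'^k|$. So in every case some $z$ satisfies $\|c'\circ z\|<\sum_i\|g_i\circ z\|$.

In particular, some slot $k$ has $(p_k',p_k'')\ne(0,0)$ at $L^k$. Perturb $z$ so that $z_k\ne0$. Redistribute the load of this slot slightly, keeping $L^k$ fixed, so that all $g_i^k\ne0$. The strict inequality persists, and part 2) of Lemma 3 gives $Q_i(d',g;\boldsymbol v)<0$ for all $i$. This implies (14).

Put $\boldsymbol l'=\boldsymbol l+t\boldsymbol v$, $\delta_i=tv_i$, and $u_i=F_i(\boldsymbol l)-F_i(\boldsymbol l')-\mu\delta_i$. By (4) and (14), for small $t>0$ we have $\boldsymbol l'\in S$ and

$$\langle\delta_i,u_i\rangle=-t^2Q_i(d,g;\boldsymbol v)+o(t^2)>0.$$

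As in the secant updates of quasi-Newton methods [15], define

$$H_i=\mu I+\frac{u_iu_i^T}{\langle\delta_i,u_i\rangle}+I-\frac{\delta_i\delta_i^T}{\|\delta_i\|^2}.$$

Then $H_i-\mu I$ is positive definite, and $H_i\delta_i=F_i(\boldsymbol l)-F_i(\boldsymbol l')$. Take

$$V_i(x)=\tfrac12(x-l_i)^TH_i(x-l_i)-\langle F_i(\boldsymbol l),x\rangle.$$

The gradient $\nabla V_i+F_i$ vanishes at both $\boldsymbol l$ and $\boldsymbol l'$. By convexity, both profiles are equilibria with $X_i=S_i$. □

## APPENDIX B
## PROOF OF THEOREM 2

Put $\nu=2+2\mu/\lambda$. Rearranging and squaring shows that (8) is equivalent to

$$M(\eta^2-2q\nu)\le(\eta+\nu)^2. \tag{15}$$

*Part 1):* Fix $\boldsymbol l\in S$. By (7), all $c^k\ge0$. A slot with $p_k'=0$ has $g_i^k=0$ for all $i$, so we may set $z_k=0$ there. In the other slots, absorb $p_k'$ into $z_k$. This replaces $g_i^k$ by $1+b_i^k$, where $b_i^k=p_k''l_i^k/p_k'$, and replaces $c^k$ by a number at least $N+\nu+\sum_ib_i^k$.

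The vertices of $\{x\in[0,1/q]^N:\sum_ix_i=1\}$ are the vectors $\mathbf 1_O/q$ with $|O|=q$. Hence $b^k=(b_i^k)_i$ lies in

$$P=\operatorname{conv}\big(\{0\}\cup\{(\eta/q)\mathbf 1_O:\ O\subseteq\mathcal N,\ |O|=q\}\big).$$

Set $b^k=0$ in the discarded slots. It suffices to prove, for $\|z\|=1$ and $b\in P^K$, that

$$\sum_i\|(1+b_i)\circ z\|\le\Big\|\Big(N+\nu+\sum_ib_i\Big)\circ z\Big\|. \tag{16}$$

*Case $N<qK$.* By the Cauchy–Schwarz inequality over $i$, it suffices to show that $\sqrt N\,\|\mathbf 1+x\|\le N+\nu+\sum_ix_i$ for $x\in P$. By convexity, we need only check the vertices. The inequality is clear at $x=0$. At the other vertices it reads $N(N+2\eta+\eta^2/q)\le(N+\nu+\eta)^2$, which is (15) with $M=N/q$.

*Case $N\ge qK$.* The right side of (16) is at least $N+\nu+\sum_kz_k^2\sum_ib_i^k$. So it suffices to show that

$$f(b):=\sum_i\|(1+b_i)\circ z\|-N-\nu-\sum_kz_k^2\sum_ib_i^k\le0. \tag{17}$$

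Since $f$ is convex, we may assume that every $b^k$ is a vertex of $P$. Define

$$\xi=\sum_{k:\,b^k\ne0}z_k^2,\qquad \xi_i=\sum_{k:\,b_i^k\ne0}z_k^2,$$

and let $j$ be the number of consumers with $b_i\ne0$. Then $\sum_i\xi_i=q\xi$ and $\|(1+b_i)\circ z\|^2=1+\xi_i\frac\eta q(\frac\eta q+2)$. Applying Cauchy–Schwarz to these $j$ consumers gives

$$f(b)\le\sqrt{j^2+j\xi\eta(\eta/q+2)}-(j+\nu+\xi\eta).$$

The right side is nonpositive exactly when

$$\frac jq\,(\xi\eta^2-2q\nu)\le(\nu+\xi\eta)^2. \tag{18}$$

If $\xi\eta^2\le2q\nu$, then (18) holds strictly, so assume the opposite. If $\xi=1$, then (18) follows from $j\le qK$ and (15). If $\xi<1$, some slot has $b^k=0$, and so $j\le q(K-1)$. By (15) with $M=K$,

$$
\begin{aligned}
(K-1)(\xi\eta^2-2q\nu)&\le\xi(K-1)(\eta^2-2q\nu)\\
&\le\xi\big[(\eta+\nu)^2-\eta^2+2q\nu\big]\\
&=\xi\nu^2+2\xi\eta\nu+2q\xi\nu<(\nu+\xi\eta)^2.
\end{aligned}
$$

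This proves (17). It also shows that $f(b)<0$ at every vertex with $\xi<1$.

*Part 2):* Here $M$ is an integer. Since (15) holds for $M=1$, its failure implies $M\ge2$, and so $N>q$. Choose $M$ disjoint groups of $q$ consumers. In slot $k\le M$, give each member of group $k$ the load $\bar L/q$ and everyone else zero. In any remaining slots, split $\bar L$ equally. Let $z_k=1/\sqrt M$ for $k\le M$ and $z_k=0$ otherwise.

After division by $\lambda$, the two sides of the norm inequality in (5) are

$$N-qM+\sqrt{q^2M^2+qM\eta(\eta/q+2)}\qquad\text{and}\qquad N+\nu+\eta.$$

The first exceeds the second exactly when (15) fails. The violation persists at a nearby profile with all shares in $(0,1/q)$ and all loads below $\bar L$. Take small boxes around that profile. On them $d^k+g_i^k\ge0$, so Theorem 1 gives two equilibria. □

## APPENDIX C
## PROOF OF THEOREM 3

Note that $p_k'(L)>0$ for $L>0$. If a common price violates (9) at $\bar L$, then $\bar L>0$, and part 2) of Theorem 2 applies with $\mu=0$ and $q=1$. Indeed, (15) then reads $(M-1)\eta\le2(M+1)$.

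Now assume (9). Existence follows from Lemma 1. Let $\boldsymbol l\ne\boldsymbol l'$ be equilibria and $\boldsymbol v=\boldsymbol l'-\boldsymbol l$. The derivation of (13), with $\mu=0$, gives

$$Q_i(\bar d,\bar g;\boldsymbol v)=\langle v_i,F_i(\boldsymbol l')-F_i(\boldsymbol l)\rangle\le0\qquad\text{for all }i. \tag{19}$$

For $K\ge N$, we use [9, Theorem 1]. It states that $F$ is strictly monotone if each price is $C^2$ and nondecreasing, satisfies (2), and has $p+Lp'$ strictly increasing. This contradicts the sum of the inequalities (19).

Let $K<N$. Ignore the slots in which $\boldsymbol l$ and $\boldsymbol l'$ agree, setting $z_k=0$ and $b^k=0$ there. In each other slot, the load is positive on the open segment between the two profiles, so $\bar d^k>0$. Also $s\ne0$, since otherwise (19) gives $\boldsymbol v=0$. Put

$$b_i^k=\frac1{\bar d^k}\int_0^1p_k''(L^k(t))\,l_i^k(t)\,dt\ge0.$$

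Then $\bar g_i^k=\bar d^k(1+b_i^k)$ and $\bar c^k=\bar d^k(N+2+\sum_ib_i^k)$. Let $z$ be the unit vector proportional to $(\sqrt{\bar d^k}\,s^k)_k$. Part 1) of Lemma 3 and Cauchy–Schwarz give $f(b)\ge0$, where $f$ is defined in (17) with $\nu=2$.

If $z$ has only one nonzero entry, then $f(b)=-2$. So $z$ has at least two nonzero entries, and $K\ge2$. Put $\eta=2(K+1)/(K-1)$ and $q=1$. By (9), $b\in P^K$, and by (17), $b$ maximizes $f$ on $P^K$, with value zero.

Because $z$ has two nonzero entries, $f$ is strictly convex in $b^k$ whenever $z_k\ne0$. Each such $b^k$ is therefore a vertex of $P$. The slots with $z_k=0$ do not affect $f$, and $f<0$ at vertices with $\xi<1$. Hence every slot with $s^k\ne0$ has $b^k=\eta\mathbf 1_{\{i\}}$ for some consumer $i$.

In such a slot, $\sum_jb_j^k=\eta$ forces $Lp_k''=\eta p_k'>0$ along the open segment. Then $b_j^k=0$ forces $l_j^k(t)\equiv0$ for $j\ne i$. Thus $v_j^ks^k\ge0$ for all consumers $j$ and all slots $k$. Since $\bar g\ge0$, (19) gives $\sum_k\bar d^k(v_j^k)^2\le0$ for every $j$. Hence $\boldsymbol v=0$, a contradiction. □

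## APPENDIX D
## PROOF OF THEOREM 4

For weights $\omega_i>0$, write $\langle\boldsymbol u,\boldsymbol v\rangle_\omega=\sum_i\omega_i\langle u_i,v_i\rangle$, with norm $\|\cdot\|_\omega$.

*Lemma 5:* If $(d,g)$ satisfies (5) and all $c^k\le B$, there are weights $\omega_i\in[1,\Omega]$ such that

$$\sum_i\omega_iQ_i(d+\varepsilon,g;\boldsymbol v)\ge\frac\varepsilon2\|\boldsymbol v\|_\omega^2\qquad\text{for all }\boldsymbol v.$$

*Proof:* Put $r_i^k=g_i^k/(c^k+\varepsilon)$, $\kappa=B/(B+\varepsilon)$, and $\delta=1-\kappa^2\ge\varepsilon/(B+\varepsilon)$. Consider

$$\Psi(\pi,w)=\sum_{i,k}\pi_k(r_i^k)^2/w_i$$

over probability vectors $\pi\in\mathbb R^K$ and $w\in\mathbb R^N$ with all $w_i\ge\delta/N$.

Given $\pi$, let $\rho_i=(\sum_k\pi_k(r_i^k)^2)^{1/2}$. Condition (5) with $z_k=\sqrt{\pi_k}/(c^k+\varepsilon)$ gives $\sum_i\rho_i\le\kappa$. The choice $w_i=\kappa^2\rho_i/\sum_j\rho_j+\delta/N$ then gives $\Psi\le1$. If all $\rho_i=0$, any $w$ will do. By Lemma 2, a single $w$ satisfies $\sum_i(r_i^k)^2/w_i\le1$ for every $k$. Set $\omega_i=1/w_i\in[1,\Omega]$.

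Fix a slot, omit its index, and put $a=d+\varepsilon/2$, which is positive by (6). Completing the square and using $\sum_i1/\omega_i=1$, we get

$$
\begin{aligned}
4a\sum_i\omega_i(av_i^2+g_iv_is)&=\sum_i\omega_i(2av_i+g_is)^2-s^2\sum_i\omega_ig_i^2\\
&\ge(c+\varepsilon)^2s^2-(c+\varepsilon)^2s^2=0.
\end{aligned}
$$

Summing over the slots proves the lemma. □

For $0\le\tau\le2\Lambda$, let $\Phi^\tau(\boldsymbol l)=\Phi(\boldsymbol l)+\tau(\boldsymbol l-\boldsymbol l(0))$. This map is $3\Lambda$-Lipschitz. It belongs to the game with costs $V_i+\frac\tau2\|l_i-l_i(0)\|^2$, which has a unique equilibrium $\boldsymbol x^\tau$ by Theorem 1.

*Step 1: The equilibria move slowly.* Put $\boldsymbol v=\boldsymbol x^{\tau'}-\boldsymbol x^\tau$. The first-order conditions give, for each $i$,

$$\langle v_i,\Phi_i(\boldsymbol x^{\tau'})-\Phi_i(\boldsymbol x^\tau)+\tau v_i\rangle\le(\tau-\tau')\langle v_i,x_i^{\tau'}-l_i(0)\rangle.$$

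The left side is at least $Q_i(\bar d+\varepsilon,\bar g;\boldsymbol v)$. Sum with the weights given by Lemmas 4 and 5. This yields $\frac\varepsilon2\|\boldsymbol v\|_\omega\le|\tau-\tau'|\sqrt\Omega D$. Consecutive values of $\tau$ differ by $2\Lambda/J$, so the corresponding equilibria are at most $R/2$ apart.

*Step 2: Each stage contracts locally.* Fix $\tau$, and take the weights of Lemma 5 for the coefficients at $\boldsymbol x^\tau$. Let $\boldsymbol l$ be feasible, with $\boldsymbol v=\boldsymbol l-\boldsymbol x^\tau$ and $\|\boldsymbol v\|_\omega\le\sqrt\Omega R$. The error in linearizing $F$ at $\boldsymbol x^\tau$ has weighted norm at most $\frac12\sqrt\Omega\,\Gamma\|\boldsymbol v\|^2\le\frac\varepsilon4\|\boldsymbol v\|_\omega$. Hence

$$\langle\boldsymbol v,\Phi^\tau(\boldsymbol l)-\Phi^\tau(\boldsymbol x^\tau)\rangle_\omega\ge\frac\varepsilon4\|\boldsymbol v\|_\omega^2. \tag{20}$$

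Projection onto $\prod_iX_i$ is nonexpansive in $\|\cdot\|_\omega$, and $\boldsymbol x^\tau$ is a fixed point of the update (10). The next error $\boldsymbol v^+$ therefore satisfies

$$\|\boldsymbol v^+\|_\omega^2\le\Big(1-\frac{\alpha\varepsilon}2+9\alpha^2\Lambda^2\Omega\Big)\|\boldsymbol v\|_\omega^2\le\Big(1-\frac{\alpha\varepsilon}4\Big)\|\boldsymbol v\|_\omega^2. \tag{21}$$

So a stage that starts within Euclidean distance $R$ of $\boldsymbol x^\tau$ is within $\sqrt\Omega Re^{-\alpha\varepsilon m/8}$ of it after $m$ steps. For $m=m_0$, this is at most $R/2$.

*Step 3: Induction over the stages.* For $\tau=2\Lambda$, the map $\Phi^\tau$ is $\Lambda$-strongly monotone. Thus (20) and (21) hold everywhere with unit weights, and the first stage ends within $De^{-\alpha\varepsilon m_0/8}\le R/2$ of its equilibrium. By Steps 1 and 2, every later stage starts within $R$ of its own equilibrium. The last stage begins at $m=Jm_0$ and has $\tau=0$, so Step 2 gives the stated bound. □
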